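# Control refinement for constrained DAE systems: The price of a free driving variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control refinement for difference algebraic equation (DAE) systems passes through a linear state space model with a free driving variable (DV). We ask how well the constraints of a regular, reachable DAE, started at rest, can be replaced by a fixed set for that variable. For $\mu=2^k-1$, $k\ge2$, we give a DAE of index $\mu$ with inputs in the unit ball and peak output one. No linear system with a fixed input set, of any order, is approximately bisimilar to it with precision below $\frac12-\frac{3}{2\sqrt\mu}$. We then study the *loss* of a DV system that respects the constraints: the factor by which they must be tightened before it generates every remaining trajectory. Under a Euclidean input bound, loss $\mu+1$ is always achievable, and the example forces $(\mu+1)/\sqrt2$. Under an ellipsoidal constraint on state and input, with as many driving variables as inputs, the worst-case loss at order $n$ lies between $n^2$ and $(2n+1)^2$. With $r$ times as many driving variables, $1\le r\le n$, we achieve $O(n^2\log(n+1)/r)$. For linear time-invariant interfaces, this trade-off is optimal in the worst case up to the logarithm.

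## I. Introduction

Models of industrial plants combine difference equations with algebraic ones, and their actuators and states have limited ranges. A controller designed on a simplified model is useful only if its refinement respects these limits. The simplified model should also retain a fair share of what the plant can do.

In [1], Chen develops control refinement for such DAE systems in three steps. The DAE is rewritten as a DV system [3], the DV system is reduced, and the hierarchical approach of [7] bounds the output error in terms of the peak of the abstract driving variable. The first step rests on [1, Theorem 7], by which a DAE and its DV system are bisimilar. In [2], the authors prove this for signals ranging over whole vector spaces. Continuous-time counterparts of the DV system are classified in [4], and bisimulation of DAEs is studied in [5]. For state space systems with constrained inputs, approximate bisimulations are computed in [6].

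The equivalence in [1] survives if the constraints are carried along as side conditions. However, the admissible driving values then depend on the state, whereas the error bound sees only a linear system and a fixed bound on its input. It would therefore be a natural improvement of [1] to absorb the constraints into the driving set, perhaps after changing the feedback, adding states or adding driving variables.

In this paper, we show how far this can be done. Under input constraints, it can fail even approximately, and the worst-case loss is proportional to the index. Under ellipsoidal state and input constraints, the format of [1], with one driving variable per input, has worst-case loss of order $n^2$. Redundant driving variables, which add nothing to an unconstrained behavior, reduce it to $O(n\log n)$.

We know of no earlier bounds on this loss. The upper bounds $\mu+1$ and $(2n+1)^2$ follow quickly from standard lossless realizations and an inequality of Boyd and Doyle [8]. The contributions are the lower bounds and the redundant construction. The lower bounds use the complementary sequences of Golay, Rudin and Shapiro [9], [10] and the near-disjointness of lacunary exponentials, as in [11]. The construction is an analytic partition of unity, a type of tool familiar from [12], built here on a single-linkage clustering of the poles.

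Section II formulates the problems, and Section III collects basic properties and two examples. Sections IV and V treat the two kinds of constraints, and Section VI concludes. All proofs are in the appendices.

### Notation

- Signals are defined on $\mathbb N_0$ and extended by zero to negative times. We write $\hat u(\zeta)=\sum_t u(t)\zeta^t$.
- $\|\cdot\|$ is the Euclidean or induced norm, and $\|\cdot\|_F$ is the Frobenius norm.
- $\mathcal E_\varepsilon(\mathfrak A)$ is the set of signals within $\varepsilon$ of some element of $\mathfrak A$ in the supremum norm.
- $\mathbb S$ is the unit circle with normalized measure. A matrix function $f=\sum_{\tau\in\mathbb Z}f_\tau\zeta^\tau$ on $\mathbb S$ acts on signals by convolution, written $f*s$. Its pointwise conjugate transpose is $f^*$.
- Besides $\|f\|_2$ and $\|f\|_\infty$, we use
$$\|f\|_{\rm pk}=\sup_{\|e\|=1}\sum_\tau\|e^*f_\tau\|\ \le\ \|f\|_W=\sum_\tau\|f_\tau\|.$$
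Thus $\sup_t\|(f*s)(t)\|\le\|f\|_{\rm pk}\sup_t\|s(t)\|$.
- $\deg f$ is the McMillan degree, counting poles at $0$ and $\infty$.
- The constants in $O(\cdot)$ and $\lesssim$ are absolute.

## II. Framework & Problem statement

### A. Constrained DAE systems

Consider
$$\Sigma:\quad Ex(t+1)=Ax(t)+Bu(t),\qquad y(t)=Cx(t),\qquad x(0)=0,\tag{1}$$
with $x(t)\in\mathbb R^n$ and $u(t)\in\mathbb R^p$. As in [1], all DAEs are regular and reachable. Thus (1) has a Weierstrass form
$$x_1(t+1)=Jx_1(t)+B_1u(t),\qquad Nx_2(t+1)=x_2(t)+B_2u(t),$$
with $(J,B_1)$ and $(N,B_2)$ controllable. Equivalently, $[E\ \ B]$ and $[\lambda E-A\ \ B]$ have full row rank for all $\lambda\in\mathbb C$ [13]. The index $\mu$ is the nilpotency index of $N$.

We impose
$$\|w(t)\|\le1\ \text{ for all }t,\qquad w=\Omega\begin{bmatrix}x\\u\end{bmatrix}.\tag{2}$$
We call (2) an *input constraint* if $w=u$, and an *ellipsoidal constraint* if $\Omega$ is square and invertible. The behavior $\mathfrak B$ consists of all $(x,u)$ satisfying (1) and (2), and $\mathfrak B^{\mathbf y}$ consists of their outputs. Both sets are convex and symmetric.

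### B. DV systems & loss

**Definition 1.** *A DV system with $q$ driving variables is a finite-dimensional system*
$$\xi(t+1)=A_d\xi(t)+B_ds(t),\qquad \xi(0)=\xi_0,\qquad s(t)\in S,$$
*with output $C_d\xi+D_ds$, where $S\subseteq\mathbb R^q$ is any nonempty set. Its set of output signals is $\mathfrak B_{\rm DV}$.*

The order, the matrices and the initial state are arbitrary. The output stands for either $y$ or $(x,u)$.

**Definition 2.** *A DV system with output $(x,u)$ has loss at most $c$ if*
$$c^{-1}\mathfrak B\subseteq\mathfrak B_{\rm DV}\subseteq\mathfrak B.\tag{3}$$
*It does so with a linear interface if, in addition, there are matrices $W_\tau$ such that, for every $(x,u)\in c^{-1}\mathfrak B$, the signal*
$$s(t)=\sum_{\tau=0}^tW_\tau\begin{bmatrix}x(t+1-\tau)\\u(t-\tau)\end{bmatrix}$$
*takes values in $S$ and generates $(x,u)$.*

By the right inclusion in (3), every control strategy for the DV system respects the constraints. The left inclusion measures how much of the plant remains available. An interface matches DAE transitions as they occur. It therefore yields a simulation of the tightened DAE, restricted to transitions that can be continued forever.

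### C. Problem statement

**Problem 1.** *Given a constrained DAE, how small can $\varepsilon_1,\varepsilon_2$ be made in*
$$\mathfrak B^{\mathbf y}\subseteq\mathcal E_{\varepsilon_1}(\mathfrak B_{\rm DV}),\qquad \mathfrak B_{\rm DV}\subseteq\mathcal E_{\varepsilon_2}(\mathfrak B^{\mathbf y})\,?\tag{4}$$

Here $\varepsilon_2$ is the refinement error, and $\varepsilon_1$ measures what the abstraction misses. An approximate bisimulation of precision $\varepsilon$ relating $x=0$ to $\xi_0$ implies (4) with $\varepsilon_1=\varepsilon_2=\varepsilon$.

**Problem 2.** *What loss can be guaranteed in terms of the index, the order and the number of driving variables?*

## III. Models, Behavior & Properties

### A. Lossless DV systems

We first fix the freedom in the DAE to DV conversion of [1].

**Lemma 1.** *For either kind of constraint, the solutions of (1) are generated by a DV system with state $x$ and unconstrained $s(t)\in\mathbb R^p$, with the following properties.*

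1. *$s(t)$ is a linear function of $(x(t),u(t),x(t+1))$.*
2. *The transfer function from $s$ to $w$ is $G=D+\zeta L(I-\zeta F)^{-1}H$, where $\left[\begin{smallmatrix}F&H\\L&D\end{smallmatrix}\right]$ has orthonormal columns and $F$ is Schur stable of size at most $n$. In particular, $\|G\|_\infty=1$. For an input constraint, $G$ is a polynomial of degree at most $\mu$ in $\zeta$.*
3. *Every trajectory in $\mathfrak B$ satisfies $s=G^**w$ on all of $\mathbb Z$.*

### B. Peak gains

The next lemma is the argument of [8], applied also to tails.

**Lemma 2.** *Let $f$ be rational, without poles on $\mathbb S$, with $\deg f\le d$. For every trigonometric polynomial $\tilde f$ of degree at most $T$,*
$$\sum_{|\tau|>T}\|f_\tau\|\le2d\,\|f-\tilde f\|_\infty.$$
*In particular, $\|f\|_W\le(2d+1)\|f\|_\infty$. Moreover,*
$$\mathcal D(f):=\sum_\tau|\tau|\,\|f_\tau\|_F^2=\iint_{\mathbb S^2}\frac{\|f(\zeta)-f(\eta)\|_F^2}{|\zeta-\eta|^2}\le d\,\|f\|_\infty^2.$$

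For lower bounds, the DV system can be normalized.

**Lemma 3.** *Replacing $\xi_0$ by $0$ and $S$ by $(S-S)/2$ preserves (3), (4) and any linear interface. After this replacement, if a scalar output with impulse response $g$ is bounded by $1$ on $\mathfrak B_{\rm DV}$, then*
$$\sum_{\tau\ge0}\ \sup_{s\in S}|g_\tau s|\le1.\tag{5}$$

### C. Two examples

**Example 1.** Put $\varphi_0=\psi_0=1$ and
$$\varphi_{k+1}=\varphi_k+\zeta^{2^k}\psi_k,\qquad\psi_{k+1}=\varphi_k-\zeta^{2^k}\psi_k.$$
These polynomials have coefficients $\pm1$, and the parallelogram law gives $|\varphi_k|^2+|\psi_k|^2=2^{k+1}$ on $\mathbb S$. Fix $k\ge2$, let $\mu=2^k-1$, and define $\hat h=(\varphi_k,\psi_k)^T/\sqrt2$. Then $h(0),\dots,h(\mu)$ are unit vectors, $h$ vanishes elsewhere, and
$$\|\hat h\|^2=\mu+1\ \text{ on }\mathbb S,\qquad\sum_\tau h(\tau+i)^Th(\tau)=0\quad(i\ge1).\tag{6}$$
Consider the two-input DAE
$$x_{i+1}(t+1)=x_i(t)-h(i)^Tu(t),\quad i=1,\dots,\mu,\qquad y=x_1/\mu,$$
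where $x_{\mu+1}=0$. It is regular, reachable and observable, with order and index $\mu$. Its solutions are
$$x_i(t)=\sum_{\tau\ge0}h(\tau+i)^Tu(t+\tau).\tag{7}$$
Under the input constraint, $|y|\le1$. By (6), the input $u=h$ is compatible with $x(0)=0$, and it gives $y(1)=1$. ∎

**Example 2.** Let $\rho_j=100^{-j}$ and $a_j=1-\rho_j$. Consider the single-input system
$$a_jx_j(t+1)=x_j(t)-\rho_ju(t),\quad j=1,\dots,n,\qquad u^2+\|x\|^2/n\le1.$$
It has index zero and is reachable. Since $a_j^tx_j(t)=-\rho_j\sum_{\tau<t}a_j^\tau u(\tau)$, every admissible input satisfies $\hat u(a_j)=0$ for all $j$. Conversely, these equalities give $x_j(t)=\rho_j\sum_{\tau\ge0}a_j^\tau u(t+\tau)$. Hence any input that satisfies them and $|u|\le1/\sqrt2$ is admissible. ∎

## IV. Input constraints for DAEs

### A. Approximate equivalence

The DAE of Example 1 can reach its peak output in one step, but its long-run root mean square output is $O(\mu^{-1/2})$. A system with a fixed input set can repeat any move that it can make once. This mismatch answers Problem 1 in the worst case.

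**Theorem 4.** *For Example 1 with the input constraint, every DV system satisfying (4) has*
$$\varepsilon_1+\varepsilon_2\ge1-3/\sqrt\mu.$$
*In particular, no DV system is approximately bisimilar to this DAE with precision below $\frac12-\frac3{2\sqrt\mu}$.*

The constant $1$ is best possible. For any DAE with $|y|\le1$ and any $\varepsilon_2\in[0,1]$, the model $y(t+1)=s(t)$, $y(0)=0$, $|s|\le\varepsilon_2$ achieves $\varepsilon_1=1-\varepsilon_2$. So for Example 1, no DV system is asymptotically better than one that ignores the plant.

### B. Main result: the loss is linear in the index

**Theorem 5.** *Every DAE of index $\mu$ with an input constraint has a DV system of order $n$, with $p$ driving variables in a Euclidean ball, whose loss is at most $\mu+1$ with a linear interface. For Example 1 with the input constraint, every DV system satisfying (3) has $c\ge(\mu+1)/\sqrt2$.*

**Remark 1.** Theorems 4 and 5 compare trajectories at equal times, as simulation relations do. If a delay of $\mu$ steps is acceptable, then $u(t)=s(t-\mu)$ generates the delayed version of every admissible trajectory.

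## V. State and input constraints for DAEs

### A. The number of driving variables

Once the state is constrained too, the index no longer controls the loss.

**Theorem 6.**

1. *Every DAE of order $n$ with an ellipsoidal constraint has a DV system of order $n$, with $p$ driving variables in a Euclidean ball, whose loss is at most $(2n+1)^2$ with a linear interface.*
2. *For Example 2, every DV system with one driving variable that satisfies (3) has $c\ge n^2$. With $q$ driving variables and a linear interface, $c\ge n^2/q$.*
3. *For Example 1, where $n=\mu$, with the constraint $\|u\|^2+\|x\|^2/n^3\le1$, every DV system satisfying (3) has $c\ge(n+1)/2$.*

In Example 2, one factor $n$ is lost in computing the driving variable from a trajectory, and another in computing the trajectory from the driving variable. To avoid paying twice, we give different time scales their own driving variables.

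**Proposition 7.** *Let $G$ be as in Lemma 1 for an ellipsoidal constraint, and let $4\le r\le n$. There are at most $r/2$ pairs of complex scalar rational functions $Q^{(i)},R^{(i)}$, without poles in the closed unit disc, such that*
$$\sum_iQ^{(i)}R^{(i)}=1,\qquad\sum_i\deg Q^{(i)}\lesssim n,$$
$$\sum_i\|GQ^{(i)}\|_{\rm pk}\,\|R^{(i)}G^*\|_{\rm pk}\lesssim\frac{n^2\log(n+1)}r.$$

The bound does not depend on how close the poles of $G$ are to the unit circle. The filters are constructed in Appendix II.

### B. Main result: redundant driving variables

**Theorem 8.** *There is an absolute constant $K$ with the following property. For every DAE of order $n$ with $p$ inputs and an ellipsoidal constraint, and every integer $1\le r\le n$, there is a DV system with at most $pr$ driving variables and order at most $Kpn$ whose loss is at most*
$$K\,n^2\log(n+1)/r$$
*with a linear interface. Its driving set is a product of Euclidean balls.*

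By Theorem 6(2), this is optimal for linear interfaces, for every $r$, up to the logarithm. For $r=n$ the loss is $O(n\log(n+1))$. By Theorem 6(3), no guarantee of order $o(n)$ is possible for any DV system or interface.

## VI. Conclusions

We studied whether the constraints of a DAE can be moved into a fixed driving set. For input constraints, the worst-case loss is linear in the index, and even approximate output equivalence can fail at every model order. For ellipsoidal constraints, it is quadratic in the order with one driving variable per input, and nearly linear with redundancy.

We have not determined whether the logarithm in Theorem 8 is needed. It also remains open whether nonlinear interfaces can beat the order $n^2/q$ when $1<q\ll n$.

## Appendix I: Proofs

### A. Proof of Lemma 1

*Input constraint.* If $\mu=0$, take $s=u$. Otherwise, choose coordinates for $x_2$ in which the controllability Gramian of $(N,B_2)$ is the identity. Then $M=[N\ \ {-B_2}]$ has orthonormal rows. Let the columns of $M_\perp$ be an orthonormal basis of $\ker M$. The second Weierstrass equation is equivalent to
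$$\begin{bmatrix}x_2(t+1)\\u(t)\end{bmatrix}=\begin{bmatrix}M^T&M_\perp\end{bmatrix}\begin{bmatrix}x_2(t)\\s(t)\end{bmatrix}$$
for some $s(t)$. This matrix is orthogonal, and its upper left block $F=N^T$ satisfies $F^\mu=0$. Appending the equation for $x_1$ gives properties 1 and 2.

*Ellipsoidal constraint.* Put $M=[E\ \ {-B}]$, with right inverse $M^+$ and kernel basis $M_\perp$. As in [1], the transitions are $(x^+,u)=M^+Ax+M_\perp s'$.

The resulting pair $(A_d,B_d)$ is controllable. Indeed, suppose $e^*B_d=0$ and $e^*A_d=\lambda e^*$. Then $(e^*,0)=b^*M$ for some $b$. Thus $b^*B=0$ and $b^*A=e^*A_d=\lambda b^*E$, which forces $b=0$ and $e=0$.

Hence the least value $V(x)$ of $\sum_t\|w(t)\|^2$ over solutions starting at $x$ is a finite quadratic form. It is positive definite because $\Omega$ is invertible. The function $V(x^+)+\|w\|^2$ is strictly convex in $s'$ and has minimum $V(x)$, by dynamic programming. Completing the square gives
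$$V(x^+)+\|w\|^2=V(x)+\|s\|^2,\qquad s=K_1s'+K_2x,$$
with $K_1$ invertible. In coordinates where $V(x)=\|x\|^2$, the system matrix has orthonormal columns. For $s=0$, $V$ is a strict Lyapunov function, so $F$ is Schur stable.

*Property 3.* Let $\tilde x$ be the state of the realization of $G$. Its equations hold on $\mathbb Z$ because $x(0)=0$. Multiplying them by the transposed system matrix gives
$$\tilde x(t)=F^T\tilde x(t+1)+L^Tw(t),\qquad s(t)=H^T\tilde x(t+1)+D^Tw(t).$$
Either $F$ is nilpotent, or $F$ is Schur stable and $\tilde x$ is bounded. Iterating forward therefore gives $s(t)=\sum_{\tau\ge0}G_\tau^Tw(t+\tau)$. ∎

### B. Proof of Lemma 2

By Kronecker's theorem, the ranks of the block Hankel matrices $(f_{T+1+i+j})_{i,j\ge0}$ and $(f_{-T-1-i-j})_{i,j\ge0}$ sum to at most $d$. Both are compressions of multiplication by $f-\tilde f$. Their trace norms therefore sum to at most $d\|f-\tilde f\|_\infty$.

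Every $f_\tau$ with $|\tau|>T$ occurs on the diagonal or first superdiagonal of one of these matrices. Along either diagonal, the norms of the blocks sum to at most the trace norm. This proves the first claim, and $T=0$, $\tilde f=0$ gives the second.

The sum defining $\mathcal D(f)$ is the sum of the squared Frobenius norms of the two matrices for $T=0$, which gives its bound. The integral is Douglas' formula. It follows from Parseval's identity and $\int_{\mathbb S}|1-\zeta^\tau|^2/|1-\zeta|^2=|\tau|$. ∎

### C. Proof of Lemma 3

The new behavior consists of the half-differences of pairs of old outputs. The inclusions that bound $\mathfrak B_{\rm DV}$ from above persist because their right-hand sides are convex and symmetric. For the other inclusions and the interface, apply the old property to a DAE trajectory and to its negative, and take the half-difference.

The new set satisfies $0\in S=-S$. In $\sum_{\tau\le t}g_\tau s(t-\tau)$, each value of $s$ can be chosen separately. This gives (5). ∎

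### D. Proof of Theorem 4

Normalize by Lemma 3. Let $g$ be the impulse response of the DV system and $y_d$ its output. Some DAE output has $y(1)=1$, so there are $s_0,s_1\in S$ with $g_1s_0+g_0s_1\ge1-\varepsilon_1$.

Take independent uniform signs $\sigma_j$ and put $s(2j)=\sigma_js_0$, $s(2j+1)=\sigma_js_1$. The expectation of $\sigma_jy_d(2j+1)$ is $g_1s_0+g_0s_1$. Hence, for every $T$, some choice of signs gives
$$\frac1T\sum_{j<T}|y_d(2j+1)|\ge1-\varepsilon_1.$$
By (4), some $y\in\mathfrak B^{\mathbf y}$ satisfies the same inequality with right-hand side $1-\varepsilon_1-\varepsilon_2$.

By (6) and (7), the convolution from $u$ to $y$ has $\ell_2$ gain
$$\frac{\|\hat h-h(0)\|_\infty}{\mu}\le\frac{\sqrt{\mu+1}+1}{\mu}\le\sqrt{3/\mu},$$
where we used $\mu\ge3$. The first $2T$ outputs depend on at most $2T+\mu$ input values, each of norm at most one. By Cauchy–Schwarz,
$$1-\varepsilon_1-\varepsilon_2\le\sqrt{3/\mu}\,\sqrt{2+\mu/T}.$$
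Let $T\to\infty$ and use $\sqrt6<3$. ∎

### E. Proof of Theorem 5

Take the DV system of Lemma 1, with $S$ the ball of radius $1/\|G\|_{\rm pk}$. Then $\mathfrak B_{\rm DV}\subseteq\mathfrak B$. By properties 1 and 3, it has a linear interface and loss at most
$$\|G\|_{\rm pk}\,\|G^*\|_{\rm pk}.\tag{8}$$
For an input constraint, $G$ has at most $\mu+1$ nonzero coefficients. By Cauchy–Schwarz and Parseval, both factors are at most $\sqrt{\mu+1}$.

For the lower bound, normalize by Lemma 3 and let $g$ be the $2\times q$ impulse response from $s$ to $u$. For each $s_0\in S$, the driving signal $s_0,0,0,\dots$ generates an element of $\mathfrak B$. So (7) at $t=0$ gives
$$\sum_\tau h(\tau+i)^Tg_\tau s_0=0\qquad(i\ge1).$$
By (3), $h/c=g*s$ for some $S$-valued signal $s$. Take the inner product of this identity with $h$. The contribution of every $s(i)$ with $i\ge1$ vanishes, so
$$\frac{\mu+1}c=\sum_\tau h(\tau)^Tg_\tau s(0)\le\sqrt2.$$
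The last step uses that the entries of $h$ have modulus at most $1/\sqrt2$, and applies (5) to each of the two components of $u$. ∎

### F. Proof of Theorem 6

Part 1 follows from (8) and Lemma 2.

For part 3, (7) gives $\|x\|^2\le n^3\sup_t\|u(t)\|^2$. Hence $u=h/\sqrt2$ is admissible. The constraint still implies $\|u\|\le1$, so the preceding argument gives $(n+1)/(\sqrt2c)\le\sqrt2$.

For part 2, normalize by Lemma 3 and let $g$ be the $1\times q$ transfer function from $s$ to $u$. Only this output is used below. Factor out the directions annihilated by all $g_\tau$, which makes $S$ bounded by (5), and then restrict to the span of $S$. Neither step increases $q$.

The closed convex hull of $S$ is now the unit ball of a norm $|\cdot|_S$, with dual norm $|\cdot|_*$. Impulses with values in $S$ generate admissible inputs. Hence (5) and Example 2 give
$$\sum_\tau|g_\tau|_*\le1,\qquad g(a_j)=0.\tag{9}$$

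*Step 1: the interface has poles at the $a_j$.* Put $\pi(\zeta)=\prod_j(\zeta-a_j)$. In Example 2, $x(\cdot+1)$ is a causal convolution of $u$. A linear interface therefore has the form $\hat s=f\hat u$, where $f$ is a column of formal power series. Taking $\hat u$ to be a small multiple of $\pi$ shows that $gf=1$.

If $q=1$, no interface needs to be assumed. The same input shows that $g(0)\ne0$, and $\hat u=g\hat s$ forces $\hat s=f\hat u$ with $f=1/g$.

In both cases, scaling shows that every polynomial $\hat u$ divisible by $\pi$ gives
$$\sup_t|s(t)|_S\le\sqrt2\,c\,\max_t|u(t)|.\tag{10}$$
So convolution with $\pi f$ is bounded in the supremum norm on finitely supported signals, and therefore $\|\pi f\|_W<\infty$. Thus $f$ is meromorphic in the disc, with at most simple poles at the $a_j$, and has an absolutely convergent Fourier series on $\mathbb S$.

From now on, $f_\tau$ denotes these Fourier coefficients. Let $\gamma_j\in\mathbb R^q$ be the residue at $a_j$. By the residue theorem, $gf=1$ and (9),
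$$f_{-\tau-1}=\sum_ja_j^\tau\gamma_j\quad(\tau\ge0),\qquad g'(a_j)\gamma_j=1.\tag{11}$$

*Step 2: a bound on the residues.* Let $v$ be finitely supported with $|v|\le1$. Subtract from $\zeta^T\hat v$ its interpolating polynomial of degree less than $n$ at the points $a_j$. The difference is divisible by $\pi$, and the subtracted polynomial tends to zero as $T\to\infty$. Applying (10) at time $T-1$ and passing to the limit gives
$$\Big|\sum_{\tau\ge0}f_{-\tau-1}v(\tau)\Big|_S\le\sqrt2\,c.$$
Hence $\sum_{\tau\ge0}|\ell f_{-\tau-1}|\le\sqrt2c$ whenever $|\ell|_*\le1$.

The intervals $[0.1/\rho_j,\,10/\rho_j)$ are disjoint. The probability distribution $\tau\mapsto\rho_ja_j^\tau$ gives the $j$th interval mass at least $0.9-e^{-10}>7/8$. So (11) and the triangle inequality on each interval give
$$\frac34\sum_j\frac{|\ell\gamma_j|}{\rho_j}\le\sqrt2\,c.$$
By Auerbach's lemma, there are $q$ functionals $\ell_i$ of dual norm one with $|\gamma|_S\le\sum_i|\ell_i\gamma|$ for all $\gamma$. Therefore
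$$\sum_j\frac{|\gamma_j|_S}{\rho_j}\le\frac{4\sqrt2}3\,cq\le2cq.\tag{12}$$

*Step 3: a bound on the derivatives.* By (9),
$$\sum_j\rho_j|g'(a_j)|_*\le\frac1{0.99}\sup_\tau\sum_j\rho_j\tau\,e^{-\rho_j\tau}<\frac12.\tag{13}$$
Indeed, the terms with $\rho_j\tau<0.1$ sum to less than $0.102$, and those with $\rho_j\tau\ge10$ sum to less than $0.001$. At most one term remains, and it is at most $1/e$.

By (11), $|g'(a_j)|_*\,|\gamma_j|_S\ge1$ for each $j$. Cauchy–Schwarz with (12) and (13) now gives $n^2\le cq$. ∎

### G. Proof of Theorem 8

For $r<4$, use Theorem 6(1). Otherwise, take the filters of Proposition 7 and put
$$\beta_i=\|R^{(i)}G^*\|_{\rm pk},\qquad c=\sum_i\|GQ^{(i)}\|_{\rm pk}\,\beta_i.$$
Drive the system of Lemma 1 by
$$s=\operatorname{Re}\sum_iQ^{(i)}*s_i,\qquad s_i(t)\in\mathbb C^p,\quad\|s_i(t)\|\le\beta_i/c.$$
This is a real DV system with at most $pr$ driving variables and order at most $n+2p\sum_i\deg Q^{(i)}$. Since $G$ has real coefficients, $w=\operatorname{Re}\sum_i(GQ^{(i)})*s_i$. Thus $\|w(t)\|\le1$ and $\mathfrak B_{\rm DV}\subseteq\mathfrak B$.

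Conversely, let $(x,u)\in c^{-1}\mathfrak B$, let $s$ be its driving signal from Lemma 1, and put $s_i=R^{(i)}*s$. This has the form of a linear interface, by property 1 and the causality of $R^{(i)}$. By property 3, $s_i=(R^{(i)}G^*)*w$, so $\|s_i(t)\|\le\beta_i/c$. Finally, $\sum_iQ^{(i)}*s_i=s$, so these signals generate $(x,u)$. ∎

## Appendix II: Computation details

We prove Proposition 7. Put $\theta=(\kappa n)^{-4}$, where $\kappa$ is a sufficiently large absolute constant. The implied constants do not depend on $\kappa$, except in the final step $\log(1/\theta)\lesssim\log(n+1)$. All pointwise estimates are on $\mathbb S$.

### A. Clustering the poles

Complete the system matrix of $G$ to an orthogonal matrix. Then $G$ consists of $p$ columns of a square rational function of degree $n$ that is analytic in the disc and unitary on $\mathbb S$. By Potapov's factorization [14], such a function is a product of a constant unitary matrix and $n$ factors
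$$I-\Pi_l+\frac{\zeta-\alpha_l}{1-\bar\alpha_l\zeta}\,\Pi_l,\qquad|\alpha_l|<1,$$
where the $\Pi_l$ are orthogonal projections of rank one. Consequently,
$$\|G(\zeta)-G(\eta)\|\le\sum_{l=1}^nb_l,\qquad b_l=\frac{(1-|\alpha_l|^2)\,|\zeta-\eta|}{|\zeta-\alpha_l|\,|\eta-\alpha_l|}.\tag{14}$$
We use the two bounds
$$b_l\le\frac{2|\zeta-\eta|}{|\eta-\alpha_l|},\qquad b_l\le2(1-|\alpha_l|)\Big(\frac1{|\zeta-\alpha_l|}+\frac1{|\eta-\alpha_l|}\Big).\tag{15}$$

Let $z_l\in\mathbb S$ be a point nearest to $\alpha_l$, and choose $z_l'\in\mathbb S$ with $|z_l-z_l'|=1-|\alpha_l|$. These points form a set $Z$ with at most $2n$ elements. For $k\ge0$, define
$$\lambda_k=4\theta^{2k},\qquad\delta_k=\theta\lambda_k,\qquad\text{so that }\lambda_{k+1}=\theta\delta_k.$$

A *node of level $k$* is a connected component of the graph on $Z$ that joins points at distance at most $\lambda_k$. Its diameter is at most $2n\lambda_k$. Its *children* are the nodes of level $k+1$ that it contains. This defines a tree with root $Z$ at level $0$. If $d_v$ is the number of children of $v$, then $\sum_v(d_v-1)=|Z|-1$. Let $z(v)$ be the first point of $v$ in a fixed ordering of $Z$.

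For $v$ of level $k$, let $I_v$ be the set of points of $\mathbb S$ within $\lambda_k/2$ of $v$. These regions are disjoint at each level and decrease along the tree. The region of the root is $\mathbb S$.

Call a node *busy* if it is the root, has at least two children, or is the parent of a node with at least two children. Let $\mathcal V$ consist of the busy nodes and their children, and call its non-busy members *quiet*. There are at most $4n$ busy nodes, so
$$|\mathcal V|\le\sum_{v\in\mathcal V}d_v\lesssim n.$$
The *successors* of $v\in\mathcal V$ are its strict descendants in $\mathcal V$ with no member of $\mathcal V$ in between.

### B. The filters

For $z\in\mathbb S$ and $\delta>0$, define the notch filter
$$\nu_{z,\delta}(\zeta)=\frac{z-\zeta}{(1+\delta)z-\zeta}.$$
The denominator has squared modulus $\delta^2+(1+\delta)|\zeta-z|^2$, and $1-\nu_{z,\delta}$ is a geometric series. Hence
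$$|\nu_{z,\delta}|\le\min\Big(1,\frac{|\zeta-z|}\delta\Big),\qquad|1-\nu_{z,\delta}|\le\frac\delta{|\zeta-z|},\qquad|\nu_{z,\delta}'|\le\frac1\delta,\tag{16}$$
$$\|1-\nu_{z,\delta}\|_W=1,\qquad\|1-\nu_{z,\delta}\|_2^2\le\delta.\tag{17}$$

Put $P_v=1$ for the root. For $v$ of level $k\ge1$, put
$$P_v=1-\prod_{v'\text{ child of }v}\nu_{z(v'),\delta_k}.$$
Then $|P_v|\le2$ and $|P_v|\le\sum_{v'}|1-\nu_{z(v'),\delta_k}|$. Outside $I_v$ we have $|\zeta-z(v')|>\lambda_k/2$, and on $I_{v'}$ we have $|\zeta-z(v')|\le3n\lambda_{k+1}$. So (16) gives
$$|P_v|\le4n\theta\ \text{ outside }I_v,\qquad|1-P_v|\le3n\theta\ \text{ on the region of any child of }v.\tag{18}$$
For $v\in\mathcal V$, define
$$Q_v=P_v-\sum_{v'\text{ successor of }v}P_{v'},\qquad\tilde Q_v=Q_v(3-2Q_v).$$
Each $P_v$ occurs in at most two of the $Q$'s, so $\sum_v\deg Q_v\lesssim n$.

Fix $\zeta\in\mathbb S$, and let $v$ be the deepest member of $\mathcal V$ whose region contains $\zeta$. By (18), the $P$'s of its strict ancestors are $1+O(n\theta)$, and those of all remaining members other than $v$ are $O(n\theta)$. Write $P=P_v(\zeta)$. Up to an error $O(n^2\theta)$ in the $\ell_1$ norm, the vector of values of the $Q$'s is therefore $P$ at $v$, $1-P$ at the predecessor of $v$, and zero elsewhere. If $v$ is the root, then $P=1$ and no predecessor is needed. In particular,
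$$\sum_{v\in\mathcal V}|Q_v|\lesssim1.\tag{19}$$

Color $\mathcal V$ with two colors so that each node differs from its successors. Split each color class into at most $\lfloor r/4\rfloor$ groups of size $O(n/r)$. For the $i$th group $\mathcal V_i$, put
$$Q^{(i)}=\sum_{v\in\mathcal V_i}Q_v,\qquad\tilde Q^{(i)}=\sum_{v\in\mathcal V_i}\tilde Q_v,$$
and let $\Psi=\sum_iQ^{(i)}\tilde Q^{(i)}$. A node and its predecessor lie in different groups, so at every point of $\mathbb S$,
$$\Psi=P^2(3-2P)+(1-P)^2(1+2P)+O(n^2\theta)=1+O(n^2\theta).$$
Since $\deg\Psi\lesssim n$, Lemma 2 gives $\|\Psi-1\|_W\le1/2$ for large $\kappa$. Thus $\Psi$ has no zeros in the closed disc and $\|1/\Psi\|_W\le2$. Set $R^{(i)}=\tilde Q^{(i)}/\Psi$. The first two assertions of Proposition 7 follow.

### C. The gain of one node

Define
$$m_v=\mathcal D(Q_v)+\iint_{\mathbb S^2}|Q_v(\zeta)|^2\,\frac{\|G(\zeta)-G(\eta)\|_F^2}{|\zeta-\eta|^2}.$$
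By Lemma 2 and (19),
$$\sum_{v\in\mathcal V}(1+m_v)\lesssim n.\tag{20}$$

Fix $v\in\mathcal V$ of level $k$ and a unit vector $e$. Let $f=\chi\Gamma$, where $(\chi,\Gamma)$ is either $(Q_v,e^*G)$ or $(\tilde Q_v,e^*G^*)$. In both cases, $\Gamma$ is a row of norm at most one that satisfies (14), and $\deg f\lesssim n$. Also,
$$|\chi|\lesssim|Q_v|,\qquad|\chi(\zeta)-\chi(\eta)|\lesssim|Q_v(\zeta)-Q_v(\eta)|.$$
Writing
$$f(\zeta)-f(\eta)=\chi(\zeta)\big(\Gamma(\zeta)-\Gamma(\eta)\big)+\big(\chi(\zeta)-\chi(\eta)\big)\Gamma(\eta)$$
shows that $\mathcal D(f)\lesssim m_v$. We claim that
$$\|f\|_W^2\lesssim(1+m_v)\log(1/\theta).\tag{21}$$

**Quiet nodes.** Here $k\ge1$. Put $z=z(v)$. If $v$ is not a singleton, its only successor is the parent of its first descendant with two or more children. Let $k'>k$ be the level of this successor. The set $v$ is still a node at level $k'+1$, so
$$Q_v=\nu_{z,\delta_{k'}}-\nu_{z,\delta_k},\qquad\operatorname{diam}v\le2n\theta\,\delta_{k'}.$$
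A singleton has no successor, and the same formulas hold with $\delta_{k'}=0$ and $\nu_{z,0}=1$. By (17), $\|\chi\|_W\lesssim1$. By (16), $|Q_v|\le2/n$ outside the nonempty set
$$\Delta=\{\zeta\in\mathbb S:\ \delta_{k'}/n\le|\zeta-z|\le n\delta_k\}.$$

For $\zeta,\eta\in\Delta$, consider each term of (14).

- Suppose $z_l,z_l'\in v$. Then $1-|\alpha_l|\le2n\theta\delta_{k'}$ and $|\alpha_l-z|\le4n\theta\delta_{k'}$. So $\zeta$ and $\eta$ are at least $\delta_{k'}/(2n)$ from $\alpha_l$. The second bound in (15) gives $b_l\le16n^2\theta$.
- Otherwise, one of $z_l,z_l'$ is more than $\lambda_k$ from $z$. Both are within $2(1-|\alpha_l|)\le2|\alpha_l-z|$ of $\alpha_l$. Hence $|\alpha_l-z|>\lambda_k/3$ and $|\eta-\alpha_l|\ge\lambda_k/4$. The first bound in (15) gives $b_l\le16n\theta$.

Thus $\Gamma$ varies by at most $16n^3\theta\le1/n$ on $\Delta$. For a fixed $\eta\in\Delta$, the function $f-\chi\Gamma(\eta)$ has supremum norm $O(1/n)$ and degree $O(n)$. Lemma 2 and $\|\chi\|_W\lesssim1$ now give $\|f\|_W\lesssim1$.

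**Busy nodes.** The successors of $v$ are its children. So $Q_v$ is built from at most $4n$ notches, of widths $\delta_k$ and $\delta_{k+1}$. Put $T=\lceil1/\lambda_{k+3}\rceil$ and split the lags into three ranges.

*Short lags, $|\tau|\le1/\lambda_k$.* For the root, only $\tau=0$ occurs, and it contributes $O(1)$. Otherwise, (17) gives $\|f\|_2\lesssim n\sqrt{\delta_k}$. By Cauchy–Schwarz, these lags contribute $O(n\sqrt\theta)=O(1)$.

*Long lags, $|\tau|>T$.* First, $|Q_v|\lesssim n^2\theta$ at every point within $\lambda_{k+2}/2$ of $Z$. Indeed, such a point lies in the region of a node of level $k+2$. If that node descends from a child $v'$ of $v$, then (18) shows that $P_v$ and $P_{v'}$ are $1+O(n\theta)$, while each other child contributes $O(n\theta)$. If it does not, the point lies outside $I_v$, and every term of $Q_v$ is $O(n\theta)$.

Now let $|\zeta-\eta|\le\lambda_{k+3}$. If $\eta$ is within $\lambda_{k+2}/4$ of $Z$, then both $f(\zeta)$ and $f(\eta)$ are $O(n^2\theta)$. Otherwise,
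$$|\eta-\alpha_l|\ge|\eta-z_l|/2\ge\lambda_{k+2}/8\quad\text{for all }l.$$
Then (14) and (15) give $\|\Gamma(\zeta)-\Gamma(\eta)\|\le16n\theta^2$. Also, $|Q_v'|\le4n/\delta_{k+1}$ gives $|\chi(\zeta)-\chi(\eta)|\lesssim n\theta^3$. In both cases,
$$\|f(\zeta)-f(\eta)\|\lesssim1/n.$$

Jackson's theorem [15] provides a trigonometric polynomial of degree at most $T$ whose uniform distance from $f$ is at most an absolute constant times the modulus of continuity of $f$ at $1/T$. It applies to vector functions, since the approximant is a convolution with a positive kernel. The distance here is $O(1/n)$. By Lemma 2, the long lags contribute $O(1)$.

*Remaining lags.* By Cauchy–Schwarz,
$$\Big(\sum_{1/\lambda_k<|\tau|\le T}\|f_\tau\|\Big)^2\le\mathcal D(f)\sum_{1/\lambda_k<|\tau|\le T}\frac1{|\tau|}\lesssim m_v\log(1/\theta).$$
This proves (21).

### D. Summation

Taking the supremum over $e$ in (21) bounds both $\|GQ_v\|_{\rm pk}$ and $\|\tilde Q_vG^*\|_{\rm pk}$. We now use $\|1/\Psi\|_W\le2$, then Cauchy–Schwarz within each group, and then (20):
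$$\begin{aligned}\sum_i\|GQ^{(i)}\|_{\rm pk}\,\|R^{(i)}G^*\|_{\rm pk}&\lesssim\log(1/\theta)\sum_i\Big(\sum_{v\in\mathcal V_i}\sqrt{1+m_v}\Big)^2\\&\lesssim\frac nr\,\log(1/\theta)\sum_{v\in\mathcal V}(1+m_v)\\&\lesssim\frac{n^2\log(n+1)}r.\end{aligned}$$
This completes the proof of Proposition 7. ∎
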